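# Tree-Independent Condition Number Bounds for MILU Preconditioners on Graded Quadtrees and Octrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unperturbed, zero-fill Modified Incomplete LU (MILU) preconditioner for finite volume discretizations of the Dirichlet problem for $-\nabla\cdot(\sigma\nabla u)=f$ on balanced quadtrees and octrees of the unit square or cube. Hwang, Park, Lee, Hahn and Kang obtained a condition number of order $\bar h^{-1}$, where $\bar h$ is the smallest cell size, for a $C^1$ coefficient and the uniform refinements of one fixed tree. We prove the bound $C\bar h^{-1}$ for every coefficient of bounded contrast and every balanced tree that has been uniformly refined at least $n_0$ times. Both $C$ and $n_0$ depend only on the dimension and the contrast. The cells are eliminated in an order adapted to the matrix, which is computed in linear time. Some reordering is necessary: in two dimensions, the standard order can give a condition number of at least $c\bar h^{-2}/\log\bar h^{-1}$ for every choice of the diagonal factor, even for a two-valued coefficient on a uniform grid. If MILU is instead applied to a suitably reweighted matrix, the standard order gives $O(\bar h^{-1})$ on all balanced trees, with an explicit constant linear in the contrast.

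**Key words.** Preconditioner, MILU, Ordering, Quadtree, Octree, Discontinuous Coefficient

**MSC codes.** 65F08, 65F35, 05C50, 65N22

## 1. Introduction

The cost of the conjugate gradient method is governed by the condition number of the preconditioned matrix. For second-order elliptic problems on a grid of size $h$, modified incomplete factorizations can lower this number from $O(h^{-2})$ to $O(h^{-1})$ while storing only one additional diagonal. The first results of this kind used small diagonal perturbations [6, 9]. Beauwens [2, 3] treated unperturbed factorizations under structural conditions on the ordered matrix graph, and Yoon and Min [14] treated uniform grids on irregular domains. The order of the unknowns is known to matter greatly [5]. Better exponents are available when fill-in is allowed [12], but we consider only factors with the sparsity of the matrix.

Hwang, Park, Lee, Hahn and Kang [10] bound the condition number by the maximum of a vertex quantity, the *Localized Estimator of Condition Number* (LECN). Their main application concerns a fixed balanced quadtree or octree $O_0$, its uniform refinements $O_n$, and a positive $C^1$ coefficient. They prove $\kappa=O(2^n)$ for the standard hierarchical order [10, Theorems 4.4 and 4.10, Corollary 4.5]. In two dimensions their estimate contains a factor exponential in $\sup\|\nabla\sigma\|_1/\sigma$ and a remainder $o(2^n)$ that is not controlled uniformly in the tree. In three dimensions the constant is not estimated.

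This paper removes both the smoothness assumption and the dependence on the tree. Let $d\in\{2,3\}$ be the dimension and let $\Lambda$ bound the contrast $\max\sigma/\min\sigma$. We prove three results.

1. **Main result (Theorem 4.1).** There are $n_0$ and $C$, depending only on $d$ and $\Lambda$, such that for every balanced $O_0$, every $n\ge n_0$ and every coefficient, some order of $O_n$ gives $\kappa\le C\bar h^{-1}$. The preconditioner is that of [10], and only the order changes. Up to $k$ further levels of arbitrary balanced refinement are allowed, with constants that also depend on $k$.
2. **Necessity of reordering (Theorem 3.2).** In two dimensions the standard order can give $\kappa\ge c\bar h^{-2}/\log\bar h^{-1}$, whatever diagonal factor is used. This happens for two-valued coefficients of arbitrarily small contrast on uniform grids, and for $\sigma\equiv1$ on quadtrees with two levels.
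3. **A remedy by reweighting (Theorem 3.3).** On every balanced tree, MILU of an explicit auxiliary matrix in the standard order gives $\kappa\le(8d+1)\Lambda\bar h^{-1}$.

The main proof treats the LECN recursion as the transport of a conserved flux, and chooses the order so as to steer this flux. It borrows several ideas. Random walk descriptions of triangular factors appear in [13]. Keeping accumulated transport errors bounded by feedback is familiar from load balancing [7]. One step uses the $st$-numberings of [11]. For the third result, factorizing a spectrally equivalent M-matrix is a standard device [1, 8], and off-diagonal perturbations were proposed in [4]. What is new there is the choice of weights.

Section 2 derives a flux bound for the LECN. Section 3 treats the standard order. Section 4 proves the main theorem, with the local construction deferred to Appendix A.

## 2. Flux Form of the LECN

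### 2.1. Problem Setting

Let $A$ be positive definite, with entries
$$A_{JK}=-c_{JK}\quad(J\ne K),\qquad A_{KK}=b_K+\sum_{J\neq K}c_{JK},$$
where $c_{JK}=c_{KJ}\ge0$ and $b_K\ge0$. Vertices $J$ and $K$ are neighbors if $c_{JK}>0$. Given an order of the vertices, we direct each edge from its earlier to its later end. Let $p(K)$ and $s(K)$ be the sets of earlier and later neighbors of $K$, and put $s_K=\sum_{K'\in s(K)}c_{KK'}$.

### 2.2. MILU on Graphs

Let $L$ be the strictly lower triangular part of $A$ in this order. For a positive diagonal matrix $E=\operatorname{diag}(e_K)$, set
$$M=(L+E)E^{-1}(L+E)^\top. \tag{2.1}$$
The MILU preconditioner is the choice of $E$ for which $M$ and $A$ have equal row sums. Its LECN is $\tau_K=e_K/(e_K-s_K)$, and the row sum condition reads
$$e_K-s_K=b_K+\sum_{J\in p(K)}\frac{c_{JK}}{\tau_J}. \tag{2.2}$$
We use the following result. Bounds of this type also occur in the earlier literature [1, 3].

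**Proposition 2.1** ([10, Proposition 2.5 and its proof]). *If $e_K>s_K$ for all $K$, then the eigenvalues of $M^{-1}A$ lie in $[1,\max_K\tau_K]$.*

### 2.3. LECN Analysis by Fluxes

The next lemma is a weighted version of the path length argument in [10, Corollary 3.1].

**Lemma 2.2.** *Let $\beta>0$, $\phi_K>0$ and $0\le\iota_K\le\beta b_K$. Suppose that for every $K$ the inflow $\iota_K+\sum_{J\in p(K)}c_{JK}\phi_J$ is positive and at least $s_K\phi_K$. Then $e_K>s_K$ and*
$$\tau_K\phi_K\le T_K:=\beta+\max\sum_{J\in\text{path}}\phi_J,$$
*where the maximum is over directed paths ending at $K$.*

*Proof.* We use induction along the order. Put $T=T_K-\phi_K$. Then $\beta\le T$, and $T_J\le T$ for $J\in p(K)$. By (2.2),
$$e_K-s_K\ge\frac1T\Big(\iota_K+\sum_{J\in p(K)}c_{JK}\phi_J\Big)>0 .$$
Hence $\tau_K=1+s_K/(e_K-s_K)\le1+T/\phi_K$. ∎

## 3. Monotone Orders on Adaptive Grids

### 3.1. Quadtree/Octree and the Finite Volume Matrix

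Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. A *tree* $O$ is obtained from a uniform root grid by repeatedly dividing cells into $2^d$ equal cubes. The side of a cell $K$ is $\ell_K$, and $\bar h=\min_K\ell_K$. Two cells are neighbors if they share a $(d-1)$-dimensional *interface* $F_{JK}$. The tree is *balanced* if the sides of neighbors differ by a factor of at most two. Dividing every cell of $O_0$ a total of $n$ times gives $O_n$, which is balanced whenever $O_0$ is.

The finite volume matrix of [10] is given by
$$c_{JK}=\frac{2|F_{JK}|}{\ell_J/\sigma_J+\ell_K/\sigma_K},\qquad b_K=\frac{2\sigma_K\,|\partial K\cap\partial\Omega|}{\ell_K}. \tag{3.1}$$
After scaling, our only assumption on the cell values of the coefficient is $\Lambda^{-1}\le\sigma_K\le1$.

An order is *monotone* if every interface is crossed in the positive coordinate direction. The hierarchical lexicographic order of [10] is monotone. We call a face of a cube *upper* or *lower* according to the sign of its outer normal.

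**Lemma 3.1.** *Consider a balanced tree.*

*(a) The sides of two touching cells differ by a factor of at most $2^d$. Every cell at $\ell^\infty$-distance less than $2^{-d}\ell_K$ from $K$ touches $K$.*

*(b) In a monotone order, the sides of the cells on a directed path sum to at most $4d$.*

*Proof.* (a) The orthants at a common point of two cells join them by at most $d$ steps between neighbors, which gives the ratio. Hence each cube of the grid of side $2^{-d}\ell_K$ that touches $K$ lies in a cell touching $K$. This gives the second claim.

(b) Let $t_K\in[d\ell_K/2,d]$ be the sum of the coordinates of the center of $K$. For $J\in p(K)$,
$$t_K-t_J\ge\tfrac12(\ell_J+\ell_K)-\tfrac{d-1}2|\ell_J-\ell_K|\ge\tfrac14\ell_K .$$
Sum this along the path. ∎

### 3.2. A Lower Bound for Monotone Orders

**Theorem 3.2.** *Let $d=2$ and fix $0<\lambda<1$. For every sufficiently large power of two $N$ there are*

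*(a) a quadtree with cell sides $1/N$ and $1/(2N)$, with $\sigma\equiv1$, and*

*(b) a coefficient with values in $\{\lambda,1\}$ on the uniform grid of side $1/N$,*

*for each of which every monotone order and every positive diagonal $E$ in (2.1) give*
$$\kappa(M^{-1}A)\ge c\,\frac{N^2}{\log N}.$$
*The constant $c>0$ is absolute in (a) and depends only on $\lambda$ in (b).*

Part (a) shows that the tree-independent bound asserted in the second half of [10, Corollary 4.5] fails for $n=0$. It does not contradict the asymptotic statement there for a fixed tree.

*Proof.* Cover the plane with blocks $(i,j)$ of side $1/N$, and put $z=i-j$. We will *mark* some blocks. In case (a) a marked block is divided into four cells. In case (b) it has $\sigma=\lambda$, while unmarked blocks have $\sigma=1$. Consider the walk that moves from $K$ to $K'\in s(K)$ with probability $c_{KK'}/s_K$.

*Step 1: a periodic pattern with drift.* Give block $(i,j)$ the class $i+2j \bmod 4$, and mark class $0$. Modulo periods, the walk is a finite irreducible Markov chain. Let $\pi_0,\dots,\pi_3$ be the stationary weights of the classes, and let $\mu$ be the stationary mean increment of $z$. We claim that $\mu\ne0$.

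In case (a), edges have weight $1$ between cells of equal size and $2/3$ otherwise. The walk enters a marked block from class 3 on its left, or from class 2 below it, in each case with probability $4/7$. After entering from the left, it leaves upward with probability $\frac12(\frac7{10}+\frac12)=\frac35$. After entering from below, it leaves upward with probability $\frac25$. Therefore
$$\pi_3=\tfrac12\pi_1+\tfrac37\pi_2,\qquad \pi_2=\tfrac12\pi_1+\tfrac47\big(\tfrac35\pi_3+\tfrac25\pi_2\big),\qquad \mu=\big(\tfrac17-\tfrac4{35}\big)(\pi_3-\pi_2).$$
The first two equations give $42\pi_2=47\pi_3$, so $\mu\neq0$.

In case (b), the probability $4/7$ is replaced by $p=2\lambda/(1+3\lambda)\neq\frac12$, and
$$\pi_3=\tfrac12\pi_1+(1-p)\pi_2,\qquad\pi_2=\tfrac12\pi_1+\tfrac p2(\pi_2+\pi_3),\qquad\mu=(2p-1)(\pi_3-\pi_2).$$
Here $\pi_2=\pi_3$ would force $p=\frac12$, so again $\mu\ne0$.

Exchanging $i$ and $j$ reverses the drift. We thus have a pattern $\mathcal P_-$ with negative drift and its mirror image $\mathcal P_+$. For $\mathcal P_-$, the Poisson equation of the finite chain gives a periodic function $v$ such that $z+v$ has constant negative drift. Its increments are bounded, so $e^{\alpha(z+v)}$ is a supermartingale for some $\alpha>0$. Hence the probability that $z$ ever rises by $r$ is at most $Ce^{-\alpha r}$. The same bound holds for a fall by $r$ in $\mathcal P_+$.

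*Step 2: channels.* Let $w=\lceil C'\log N\rceil$. For each integer $q$, use $\mathcal P_-$ where $2qw\le z<(2q+1)w$ and $\mathcal P_+$ where $(2q-1)w\le z<2qw$. Call the set $|z-2qw|<w$ *channel $q$*.

The walk leaves $\Omega$ within $4N$ steps, and $z$ changes by at most one in each step. Start it where $|z-2qw|\le w-r$. To leave channel $q$, it must either move about $r$ against the drift before reaching the middle of the channel, or cross half of the channel against the drift starting at one of $4N$ times. The probability of doing so while in $\Omega$ is at most $Ce^{-\alpha r}+CNe^{-\alpha w}$. This is at most $\frac14$ for suitable constants $r$ and $C'$.

Assign the value $(-1)^q$ to channel $q$, and $0$ to the blocks between channels. Let $\chi_K$ be the expected value at the point where the walk from $K$ leaves $\Omega$. Then $|\chi|\le1$, and
$$(-1)^q\chi\ge\tfrac12\quad\text{where }|z-2qw|\le w-r. \tag{3.2}$$
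Moreover, $\sum_{K'\in s(K)}c_{KK'}(\chi_{K'}-\chi_K)=0$ at cells that do not touch $\partial\Omega$.

*Step 3: test vectors.* Let $y$ consist of the values at cell centers of a fixed Lipschitz function that equals $1$ on $[\frac14,\frac34]^2$ and vanishes outside $[\frac18,\frac78]^2$. Then $y^\top Ay\le C$. Put $x_K=y_K\chi_K$.

The central square contains at least $cN^2/w$ disjoint horizontal paths, each of $O(r)$ edges, that cross between adjacent channels. By (3.2), $x$ changes by at least $1$ along each of them. Hence $x^\top Ax\ge cN^2/w$.

Let $U=(L+E)^\top$ and $\rho=\lambda_{\max}(A^{-1}M)$. For $K'\in s(K)$ we have $c_{KK'}^2/e_K\le M_{K'K'}\le\rho A_{K'K'}$. Thus $1/e_K\le C\rho$ whenever $s(K)\ne\emptyset$. The equation for $\chi$ gives
$$(Ux)_K=\chi_K(Uy)_K+\sum_{K'\in s(K)}c_{KK'}(y_K-y_{K'})(\chi_{K'}-\chi_K).$$
The sum is $O(1/N)$, and there are at most $4N^2$ cells. Therefore
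$$x^\top Mx=\sum_K\frac{(Ux)_K^2}{e_K}\le2y^\top My+C\rho\le C\rho .$$
Finally, $\kappa(M^{-1}A)=\rho\,\lambda_{\max}(M^{-1}A)\ge\rho\,x^\top Ax/x^\top Mx\ge cN^2/w$. ∎

### 3.3. A Reweighted Factorization

Since no diagonal can repair a monotone order, either the order or the off-diagonal entries must change. The second option is the simpler one.

**Theorem 3.3.** *On any balanced tree with a monotone order, let $\tilde A$ have the weights*
$$\tilde c_{JK}=\frac{|F_{JK}|}{\ell_J}\quad(J\in p(K)),\qquad\tilde b_K=\frac{2|\partial K\cap\partial\Omega|}{\ell_K},$$
*and let $\tilde M$ be its MILU preconditioner. Then $\kappa(\tilde M^{-1}A)\le(8d+1)\Lambda\bar h^{-1}$.*

*Proof.* Apply Lemma 2.2 to $\tilde A$ with $\phi_K=\ell_K$ and $\beta=\frac12$, and let $\iota_K$ be the area of the lower faces of $K$ that lie on $\partial\Omega$. The inflow at $K$ is the area $d\ell_K^{d-1}$ of its lower faces, and $\tilde s_K\phi_K$ is at most the area of its upper faces. By Lemma 3.1(b), $\tilde\tau_K\le(4d+\frac12)/\ell_K$.

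All ratios $c_{JK}/\tilde c_{JK}$ and $b_K/\tilde b_K$ lie in $[\frac2{3\Lambda},\frac43]$, so $\kappa(\tilde A^{-1}A)\le2\Lambda$. Proposition 2.1 completes the proof. ∎

## 4. Variable Coefficient Poisson Equation with an Adapted Order

We now return to MILU of the matrix (3.1) itself.

**Theorem 4.1.** *Let $d\in\{2,3\}$, $\Lambda\ge1$ and $k\ge0$. There are $n_0$ and $C$, depending only on $d$, $\Lambda$ and $k$, with the following property. Let $O_0$ be any balanced tree and let $n\ge n_0$. Let $O$ be a balanced tree that refines $O_n$ and is refined by $O_{n+k}$. For every coefficient with $\Lambda^{-1}\le\sigma_K\le1$, the cells of $O$ have an order for which MILU satisfies*
$$\tau_K\le\frac{C}{\ell_K}\quad\text{for all }K,\qquad\text{and hence}\qquad\kappa(M^{-1}A)\le\frac C{\bar h}.$$
*Given the adjacency structure, the order can be computed in at most $C|O|$ arithmetic operations.*

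The case $k=0$ is the family $O=O_n$ of [10]. There is no restriction on the number of levels of $O_0$. The following consequence covers both examples in Theorem 3.2.

**Corollary 4.2.** *Let $O$ be a balanced tree whose root grid is the single cell $\Omega$ and whose levels differ by at most $k$. For every coefficient of contrast at most $\Lambda$, some order gives $\kappa(M^{-1}A)\le C(d,\Lambda,k)\,\bar h^{-1}$.*

*Proof.* If the coarsest level is at least $n_0$, take $O_0=\{\Omega\}$. Otherwise the number of cells is bounded, and (2.2) bounds the LECN of any monotone order. ∎

### 4.1. Particles, Boxes and Tiles

Replacing $O_0$ by $O_{n-n_0}$, we may assume that $n=n_0$. Put $m=2^{n_0}$, to be chosen below. We call the cells of $O_0$ *boxes* and the cells of $O_n$ *tiles*, and reserve the word *cell* for $O$. A box has $m^d$ tiles, indexed by $x\in\{1,\dots,m\}^d$, and at most $N_0=(2^km)^d$ cells. A tile is *central* on the $i$-th lower face if $x_i=1$ and $m/8\le x_j\le7m/8$ for all $j\ne i$.

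The boxes are eliminated one at a time in a monotone order of $O_0$. Faces of boxes on $\partial\Omega$ are also counted as interfaces. Each box then has at most $12$ outgoing interfaces, which cover its upper faces.

For each upper face of a cell $K$ that lies on $\partial\Omega$, add an edge of weight $\ell_K^{d-2}$ leading out of $\Omega$. Let $\hat s_K\ge s_K$ be the total weight of the edges leaving $K$. A *particle* at $K$ follows an outgoing edge with probability proportional to its weight. By (3.1), each such probability is at least some $\epsilon_0=\epsilon_0(d,\Lambda)>0$. We identify a distribution of particles with a mass. Mass is conserved provided that every cell has an outgoing edge.

The next lemma says that the order inside one box can steer the mass passing through it. Its proof is in Appendix A.

**Lemma 4.3.** *For $0<\eta\le\frac1{10}$ there are $R$ and $m_0$, depending only on $d,\Lambda,k,\eta$, such that the following holds for $m\ge m_0$. Let a mass $\Phi$ enter a box $Q$ through its lower faces, with any distribution. Let $F_1,\dots,F_r$ be the outgoing interfaces, and let $\pi_1,\dots,\pi_r\ge\frac1{36}$ have sum one. For each $i\le d$, let $K_i$ be a cell that touches the $i$-th lower face and lies in a central tile of that face. Then the cells of $Q$ have an order with these properties.*

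*(i) Every cell has an outgoing edge and can be reached from some $K_i$ by a directed path in $Q$.*

*(ii) The particles fall into three classes.*

- *A* grazing *particle visits at most $R$ tiles of $Q$ and did not enter at a central tile.*
- *A* delivered *particle either leaves $\Omega$ or enters the next box at a central tile.*
- *The remaining particles are* scattered*, and their mass is at most $\eta\Phi$.*

*(iii) If $\Gamma$ is the grazing mass, the mass delivered through $F_j$ is at least $\pi_j\Phi-\eta\Phi-\Gamma$.*

### 4.2. LECN Analysis on Adaptive Grids

We aim to send a mass close to $|F|$ through every interface $F$ of $O_0$. Each box makes a small error, and a particle may cross arbitrarily many boxes. To keep the errors from accumulating, we cancel each one in the boxes that touch the box where it arose.

*Proof of Theorem 4.1.* Constants $C_1,C_2,\dots$ depend only on $d$. For each lower face $F$ of a box that lies on $\partial\Omega$, inject the mass $|F|$ into one cell that touches $F$ and lies in a central tile. Let $\iota_K$ be the mass injected into $K$.

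*Step 1: correction paths.* Let $F$ be an outgoing interface of a box $Q$, with normal $\mathbf e_i$, and let $\omega$ be the upper corner of $Q$. For a generic $y\in F$ and a small $\theta>0$, follow the segment from $y+\theta\mathbf e_i$ to $\omega+\theta(1,\dots,1)$, stopping if it leaves $\Omega$. The segment lies outside $Q$, meets only boxes touching $Q$, and crosses interfaces in their positive direction.

Let $\gamma_F$ be the indicator function of the set consisting of $F$ and the interfaces crossed. The paths of the outgoing interfaces of $Q$ either all end in the same box or all leave $\Omega$. Consequently, if $\sum_F\delta_F=0$, the flow $\sum_F\delta_F\gamma_F$ has equal inflow and outflow at every box. Apart from $F$, the path $\gamma_F$ uses only interfaces that leave boxes later than $Q$.

*Step 2: the construction.* We maintain a *plan*, which is a function on the interfaces of $O_0$ of the form
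$$g(F')=|F'|+\sum_{P\text{ processed}}\ \sum_{F\text{ leaving }P}\delta_F\,\gamma_F(F'),$$
$$\sum_{F\text{ leaving }P}\delta_F=0,\qquad|\delta_F|\le C_1\eta\,\ell_P^{d-1}. \tag{4.1}$$
We require that $g$ equal the actual mass on every interface leaving a processed box. We also require that the mass delivered through each such interface $F$ be at least $|F|/4$.

By Step 1, $g$ is conserved at every box. By Lemma 3.1(a), each interface lies on a bounded number of correction paths, and these come from boxes of comparable size. Thus (4.1) gives $|g(F)-|F||\le C_2\eta|F|$. For small $\eta$,
$$\tfrac12|F|\le g(F)\le\tfrac32|F|. \tag{4.2}$$

Let $Q$ be the next box. The mass entering it is $\Phi_Q=\sum_jg(F_j)\le\frac32d\ell_Q^{d-1}$. Put $\pi_j=g(F_j)/\Phi_Q$, which is at least $\frac1{36}$ by (4.2). Each lower face of $Q$ receives a mass of at least $\ell_Q^{d-1}/16$ at central tiles, by delivery or by injection. We may therefore choose each $K_i$ so that it receives at least $\ell_Q^{d-1}/(16N_0)$. Order $Q$ by Lemma 4.3, and let $\delta_{F_j}$ be the actual mass through $F_j$ minus $g(F_j)$. These numbers sum to zero.

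*Step 3: the error bound.* Let $G=G(d)$ bound the number of boxes touching a given box, that box included. Suppose that a particle grazes $G+1$ consecutive boxes, the first being $P$. While doing so it stays within distance $(G+1)2^GR\,\ell_P/m$ of $P$. If $m>(G+1)2^{G+d}R$, Lemma 3.1(a) shows that all these distinct boxes touch $P$, which is impossible.

A particle does not graze a box into which it was injected or delivered. Hence every particle that grazes $Q$ was scattered in one of the preceding $G$ boxes on its route. There are boundedly many such boxes $P$, all comparable to $Q$ in size. Therefore
$$\Gamma_Q\le\eta\sum_P\Phi_P\le C_3\eta\,\ell_Q^{d-1}.$$

By Lemma 4.3(iii), the mass delivered through $F_j$ is at least $g(F_j)-C_4\eta\ell_Q^{d-1}$. For small $\eta$ this exceeds $|F_j|/4$. It also follows that $\delta_{F_j}\ge-C_4\eta\ell_Q^{d-1}$. Since the $\delta_{F_j}$ sum to zero, (4.1) holds with $C_1=12C_4$. The constants $C_3$ and $C_4$ rely only on (4.2), and not on $C_1$. We first fix $\eta=\eta(d)$, then $R$, and finally $m$. This closes the induction.

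*Step 4: conclusion.* Let $\nu_K$ be the mass passing through a cell $K\subset Q$. By Lemma 4.3(i),
$$\frac{\epsilon_0^{N_0}}{16N_0}\,\ell_Q^{d-1}\le\nu_K\le\tfrac32d\,\ell_Q^{d-1}.$$
From here on, constants may depend on $d$, $\Lambda$ and $k$. Put $\phi_K=\nu_K/\hat s_K$. Since $\hat s_K\asymp\ell_K^{d-2}$ and $\ell_K\asymp\ell_Q$, we have $\phi_K\asymp\ell_K$. Conservation of mass gives
$$s_K\phi_K\le\nu_K=\iota_K+\sum_{J\in p(K)}c_{JK}\phi_J,$$
and $\iota_K\le Cb_K$ by (3.1).

A directed path of cells follows a directed path of boxes and has at most $N_0$ cells in each box. By Lemma 3.1(b), the sum of $\phi$ along it is at most $C$. Lemma 2.2 now gives $\tau_K\le C/\ell_K$, and Proposition 2.1 gives the bound on $\kappa$. The construction uses a bounded number of operations per box. ∎

**Remark 4.4.** The order $\bar h^{-1}$ is optimal for the LECN. On a uniform grid of small side $h$, take any order with finite LECN, and let $y_K$ be the distance from the center of $K$ to $\partial\Omega$. We have
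$$\frac{e_Ky_K}{\tau_K}=\big((L+E)^\top y\big)_K-\sum_{K'\in s(K)}c_{KK'}(y_K-y_{K'}).$$
Since $M\preceq A$ and $s_K\le e_K$, it follows that $\sum_Ke_Ky_K^2/\tau_K^2\le4y^\top Ay\le C$. On the other hand, $\sum_Ke_Ky_K^2\ge\sum_Ks_Ky_K^2\ge c\Lambda^{-1}h^{-2}$. Thus $\max_K\tau_K\ge c\Lambda^{-1/2}h^{-1}$.

## 5. Conclusion

After a number of uniform refinements that depends only on the dimension and the contrast, reordering alone gives MILU a condition number $O(\bar h^{-1})$, uniformly in the balanced tree and the coefficient. Theorem 3.2 shows that monotone orders cannot do this in two dimensions.

The constants in Theorem 4.1 are very large, and we report no numerical experiments. For computation, Theorem 3.3 is the more natural starting point. We have not shown that reordering alone suffices on every balanced tree, with no uniform refinement and no bound on the range of levels. It also remains open whether the lower bound of Remark 4.4 holds for the condition number itself.

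## Appendix A. Technical Proofs

### A.1. Orders inside a Tile

The cells of each tile are eliminated consecutively. A face of a tile is an *entry* if everything across it is earlier, and an *exit* if everything across it is later. Lower faces of the box are entries, and upper faces are exits. In this appendix, "bottom" and "top" refer to the coordinate $x_d$, and "left" and "right" refer to $x_1$.

Given a generic point $y$ in a tile, sort the $2^d$ children of the tile by the number of midplanes that separate them from $y$. Continue recursively with the same $y$. In the resulting order, every interface inside the tile is directed away from $y$.

Say that $y$ is *near* a face if its distance from that face is less than $2^{-k}$ times the side of the tile. In that case every cell lies on a directed chain of at most $2^k$ cells running from that face to the opposite one. Put $\epsilon=\epsilon_0^{2^k}/3$. We use three choices of $y$.

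- **(T1)** Given an entry and an exit, take $y$ near the entry and near the face opposite the exit. Every cell is then reachable from across the entry. Every particle in the tile leaves through the exit with probability at least $\epsilon$. If the face opposite the entry is also an exit, the same bound holds for it.
- **(T2)** Suppose that the exit is opposite the entry and that a cell $K$ touches the entry. Take $y\in K$ near the entry. The exit probability is again at least $\epsilon$. Every cell is reachable from $K$, as one sees by following a generic ray from $y$.
- **(T3)** Suppose that the bottom is an entry, that the top, left and right are exits, and that a given mass enters through the bottom. Take $y$ near the bottom, with $y_1$ close to a median of this mass, the share of each cell being spread uniformly over its width. The cells extending to the right of $y_1$ receive at least a third of the mass, and so do those extending to the left. Each of the three exits therefore receives a fraction of at least $\epsilon$. Every cell is reachable from across the bottom.

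In all three cases every cell has an outgoing edge.

### A.2. Collecting and Spreading

The first lemma is a form of $st$-numbering [11].

**Lemma A.1.** *Let $\mathcal C$ be a connected proper subset of the tiles of a box, and let $x^*\in\mathcal C$. Then $\mathcal C$ can be listed, ending with $x^*$, so that every other tile has both a later neighbor in $\mathcal C$ and a neighbor in the box that is earlier or outside $\mathcal C$.*

*Proof.* By induction, it suffices to find $v\ne x^*$ with a neighbor outside $\mathcal C$ such that $\mathcal C-v$ is connected. The grid of tiles is 2-connected, so some $v\ne x^*$ has a neighbor outside $\mathcal C$. Among these, choose $v$ to maximize the size of the component of $x^*$ in $\mathcal C-v$.

Suppose that $\mathcal C-v$ has another component. By 2-connectivity, that component contains a tile $v'$ with a neighbor outside $\mathcal C$. The component of $x^*$ in $\mathcal C-v'$ is then larger, which is a contradiction. ∎

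**Lemma A.2.** *Consider a planar strip of tiles, $w$ wide in $x_1$ and $H\ge w/\epsilon$ high in $x_d$. Suppose that the tiles adjoining its top are later and that all other adjoining tiles are earlier. Given a unit mass entering through the bottom, the strip can be ordered so that any $j$ consecutive tiles directly above it receive at least $(j-2/\epsilon)/w$ of this mass. Each tile is ordered by (T1) or (T3), with its bottom as the entry.*

*Proof.* Eliminate the rows from bottom to top. Let $\Psi(i)$ be the mass entering the first $i$ tiles of the current row from below. Put $D(i)=w\Psi(i)-i$, so that $D(0)=D(w)=0$. Place tile $i$ before tile $i+1$ if $D(i)>0$, and after it otherwise. Any orientation of a path is acyclic, so this defines an order of the row. Use (T3) for tiles with two lateral exits and (T1) for the others.

Let primes refer to the next row. If $D(i)>0$, the mass passing through tile $i$ is $\Psi(i)-\min\{\Psi(i-1),\Psi'(i-1)\}$. A fraction $q\in[\epsilon,1-\epsilon]$ of it moves to the right. Hence
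$$D'(i)=(1-q)D(i)+q\big(\min\{D(i-1),D'(i-1)\}-1\big).$$
With $\Delta=\max|D|$ and $\Delta'=\max|D'|$, this gives
$$-(1-\epsilon)\big(\max\{\Delta,\Delta'\}+1\big)\le D'(i)\le\Delta-\epsilon .$$
The case $D(i)\le0$ is symmetric.

If $\Delta'>\Delta-\epsilon$, it follows that $\Delta'\le(1-\epsilon)(\Delta'+\epsilon+1)$, and so $\Delta'\le1/\epsilon$. Thus $\Delta'\le\max\{\Delta-\epsilon,1/\epsilon\}$. Initially $\Delta\le w$, so $\Delta\le1/\epsilon$ after $H$ rows. ∎

### A.3. Proof of Lemma 4.3

The idea is to gather almost all of the mass at one tile, spread it evenly over a row, and carry prescribed parts of that row to the outgoing interfaces.

Choose integers $R$ and $w$ such that
$$(1-\epsilon)^R\le\eta/2,\qquad(3+2/\epsilon)/w\le\eta/24 .$$
Put $H=\lceil w/\epsilon\rceil$, $m_0=16(H+R+100)$ and $a=m/16$. Call the tile containing $K_i$ the $i$-th *seed*. Divide the tiles into four sets.

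- The *distributor* is $\mathcal Z=\{x:\min_ix_i>a\}$.
- The *strip* is $\mathcal T=\{x:a+2<x_1\le a+2+w,\ a-H<x_d\le a\}$, with $x_2=a+3$ if $d=3$. The *gate* $x^*$ is the tile directly below the leftmost bottom tile of $\mathcal T$.
- The *screen* $\mathcal S$ consists of the tiles outside $\mathcal Z\cup\mathcal T\cup\{x^*\}$ that lie on an upper face of $Q$, or touch $\mathcal Z\cup\mathcal T$ (possibly only at a corner), or lie on a *feeding segment*. The $i$-th feeding segment runs from the $i$-th seed, in one positive coordinate direction along the $i$-th lower face, until it reaches an upper face.
- The *collector* $\mathcal C$ consists of all remaining tiles, including $x^*$.

We eliminate these sets in the order $\mathcal S,\mathcal C,\mathcal T,\mathcal Z$.

*The screen.* Every tile of $\mathcal S$ is connected within $\mathcal S$ to a seed. Indeed, the tiles with $\min_ix_i=a$ form a wall that meets the upper faces. The sleeve of tiles around $\mathcal T$ is attached to this wall, and the feeding segments end on the upper faces. For $d=3$ these pieces form one connected set. For $d=2$ they form two, each containing one seed.

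List the seeds first. Then list the other tiles of $\mathcal S$ so that each has an earlier neighbor in $\mathcal S$, which supplies its entry.

Every tile of $\mathcal S$ has an exit leading out of $\mathcal S$, as the following cases show.

- A tile on an upper face of $Q$ uses that face.
- Any other tile of a feeding segment has a neighbor in $\mathcal C$ in the inward normal direction.
- Any other tile with $\min_ix_i=a$ has a neighbor in $\mathcal Z$ if exactly one of its coordinates equals $a$. Otherwise, decreasing one such coordinate leads to $\mathcal C$.
- Any other tile of the sleeve has an outward neighbor in $\mathcal C$.

Use these exits, with (T2) and the cell $K_i$ for the seeds, and with (T1) elsewhere. A particle then visits more than $R$ tiles of $\mathcal S$ with probability at most $(1-\epsilon)^R\le\eta/2$.

*The collector.* The set $\mathcal C$ is obtained from $\{\min_ix_i<a,\ \max_ix_i<m\}$ by removing the feeding segments, the strip and its sleeve, while keeping $x^*$. It is connected. Its only later neighbor is the tile of $\mathcal T$ above $x^*$. Order $\mathcal C$ by Lemma A.1 and (T1), with the top face as the exit of $x^*$. Every particle that enters $\mathcal C$ then passes through the gate into $\mathcal T$.

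*The strip.* Order $\mathcal T$ by Lemma A.2, applied to the normalized mass that comes through the gate. Number the $w$ tiles directly above $\mathcal T$ from left to right.

Number the interfaces $F_j$ as follows. Those on the top face come first, sorted by nondecreasing $x_1$-coordinate of their centers. The others follow, sorted by nonincreasing height of their centers. Put $w_j=\lfloor w(\pi_1+\dots+\pi_j)\rfloor$ and $w_0=0$. Let $I_j$ consist of the tiles numbered $w_{j-1}+1,\dots,w_j-2$. Then $|I_j|\ge\pi_jw-3>0$, so $I_j$ receives at least the fraction $\pi_j-\eta/24$ of the mass from the gate.

*The distributor.* Take the tile on $F_j$ whose tangential indices, each equal to $m/4$, $m/2$ or $3m/4$, correspond to the center of $F_j$. Shift it by $3j$ in $x_1$ if $F_j$ is on the top face, and by $-3j$ in $x_d$ otherwise. Call the resulting tile $p_j$. Since $3j\le36$ and $m\ge1600$, all tiles of the next box across $F_j$ from $p_j$ are central.

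Put $h_j=m-3j$ for interfaces on the top face. For the others, let $h_j$ be the height of $p_j$. Then $h_j\ge h_{j+1}+3$.

The *wire* $\mathcal W_j$ is the following path, along which all coordinates are nondecreasing. It runs along $I_j$ and rises to height $h_j$. It then moves at that height toward $p_j$, changing the coordinate normal to $F_j$ last. If $F_j$ is on the top face, it finally rises to $p_j$. The wire meets the upper faces of $Q$ only at $p_j$.

For $i<j$, the wires $\mathcal W_i$ and $\mathcal W_j$ are at $\ell^1$-distance at least three:

- The part of $\mathcal W_i$ below height $h_i$ lies at least three tiles to the left of all of $\mathcal W_j$.
- The part of $\mathcal W_j$ above height $h_j$ is nonempty only if both wires end on the top face. It lies at least three tiles to the right of all of $\mathcal W_i$.
- The remaining parts differ in height by at least three.

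First eliminate the tiles of $\mathcal Z$ outside the wires, in lexicographic order. Two lower neighbors of such a tile are at distance two and have equal coordinate sums, so at most one of them lies on a wire. The tile therefore has an earlier lower neighbor in $Q$. Any of its upper faces is an exit.

Then eliminate each wire along its path. Its first tile has an entry from $\mathcal T$, and each subsequent tile has an entry from its predecessor. Use (T1) throughout $\mathcal Z$. The only exit of a wire tile leads to the next tile of that wire, or through $F_j$ in the case of $p_j$. Hence every particle that enters $I_j$ leaves $Q$ from $p_j$.

*Verification.* Following entries backward from any tile leads to a seed without leaving $Q$. Together with (T1)–(T3), this proves (i).

Every particle enters $Q$ in $\mathcal S$ or in $\mathcal C$. Call it *grazing* if it visits at most $R$ tiles, all in $\mathcal S$, and then leaves $Q$. Such a particle cannot have entered at a central tile, because $R<m/8$. Call it *delivered* if it passes through the gate and then enters some $I_j$ from $\mathcal T$.

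Since $a-H>R+2$, a particle cannot step from $\mathcal S$ into $\mathcal T\cup\mathcal Z$ without having visited more than $R$ tiles of $\mathcal S$. So, apart from the grazing mass $\Gamma$, a mass of at most $\eta\Phi/2$ misses the gate. Of the mass that passes through the gate, a fraction of at most $r\eta/24\le\eta/2$ is not delivered. This proves (ii).

Finally, the mass through the gate lies between $\Phi-\Gamma-\eta\Phi/2$ and $\Phi$. The mass delivered through $F_j$ is therefore at least
$$\pi_j\big(\Phi-\Gamma-\eta\Phi/2\big)-\eta\Phi/24\ \ge\ \pi_j\Phi-\eta\Phi-\Gamma .$$
This proves (iii). ∎
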